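# Convex hull results for the warehouse problem with time-varying stock bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the warehouse problem a trader buys, stores and sells a product subject to bounds on the stock. Wolsey and Yaman described the convex hulls of three fixed cost variants when these bounds are constant. We give descriptions in the original variables when the capacity varies over time and the lower bounds are nonincreasing (for instance zero). As in their model, only the stock bounds limit the size of a trade. If only purchases carry fixed costs, the capacities may be arbitrary. If sales also carry fixed costs, the capacities are assumed nondecreasing, and buying and selling in the same period may be allowed or forbidden. For nondecreasing capacities we also prove that the convex hull on a scenario tree is the intersection of the convex hulls of the scenarios. Finally, we show that with both fixed costs and capacities that may decrease, the flow coefficients of a facet can have exponentially large ratios, even if there are only two capacity values.

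*Keywords:* Warehouse problem; Convex hull; Time-varying stock bounds; Scenario tree; Flow cover inequalities

## 1. Introduction

The warehouse problem of Cahn [1] asks for a most profitable plan for buying, storing and selling one product. In many applications the room in the warehouse is not constant. It may be rented by the season, shared with other products or enlarged over time. A warehouse of fixed size whose contents decay is also equivalent to one whose size grows.

We consider $n$ periods, an initial stock $S$, and stock bounds $L_t\le B_t$ in period $t$. We put $L_0=B_0=S$ and assume throughout that

$$S=L_0\ge L_1\ge\dots\ge L_n. \tag{1}$$

The usual case is $S\ge0$ and $L_1=\dots=L_n=0$. In period $t$ we first sell $y_t$ units at price $p_t$, which leaves a stock $r_t$. We then buy $x_t$ units at price $c_t$, which gives the closing stock $s_t$.

We write $[u,t]=\{u,\dots,t\}$ for a range of periods, $a_{ut}=\sum_{i=u}^t a_i$, $a_T=\sum_{i\in T}a_i$ and $a^+=\max\{a,0\}$. Empty sums are zero. The problem without fixed costs is to maximize $\sum_t(p_ty_t-c_tx_t)$ subject to

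$$s_0=S,\quad r_t=s_{t-1}-y_t,\quad s_t=r_t+x_t\qquad t\in[1,n], \tag{2}$$
$$r_t\ge L_t,\quad s_t\le B_t\qquad t\in[1,n], \tag{3}$$
$$x_t,y_t\ge0\qquad t\in[1,n]. \tag{4}$$

We regard $r_t$ and $s_t$ as the affine functions of $(x,y)$ defined by (2). Linear holding costs can then be absorbed in the prices.

Dreyfus [2] solved the problem with constant bounds analytically. Wolsey and Yaman [3] introduced three variants with fixed costs and found their convex hulls for $L_t=0$, $B_t=B$ and $0<S<B$. They closed by proposing two extensions: constant production capacities and time-varying stock bounds. In [4] they studied paths whose purchase and sales arcs have constant capacities, and identified sets for which constant capacity flow cover inequalities give the convex hull. Bansal and Günlük [5,6] treated bounds on trades, complementarity constraints and multiple vendors. Under suitable conditions on the data they obtain polynomial algorithms and, in [5], polynomial size formulations with additional variables.

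In lot-sizing, complete descriptions are known for the uncapacitated model (Barany et al. [7]) and for the model with sales and safety stocks (Loparic et al. [8]). For stock upper bounds, Atamtürk and Küçükyavuz [9] give facets and a linear program for Wagner–Whitin costs, and Wolsey [10] gives a tight extended formulation. Atamtürk et al. [11] derive facets for general capacitated paths, and Morales [12] gives a partial description for storage with power limits. We know of no complete description in the original variables for the variants of [3] with arbitrary, or arbitrary nondecreasing, capacities.

Such descriptions are the subject of this paper. They are useful when the warehouse is one part of a larger model, because they provide every cutting plane that the warehouse alone can yield. Our inequalities are close relatives of the flow cover inequalities of [13] and the path inequalities of [7,9,11]. The contribution is to prove that they suffice, and to show where descriptions of this kind cease to exist. Unlike [4], we impose no separate arc capacities. On the other hand, the effective bound on a trade may be different in every period.

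The proofs in [3] project a network with three stock levels by Fourier–Motzkin elimination. Here there can be $2n+1$ levels, and we proceed differently. When both fixed costs are present, the argument consists of

1. viewing a fractional point as the mean of a random plan, built one period at a time;
2. choosing the trades in each period so as to minimize the second moment of their size;
3. showing that, at every level that the random stock can take, the expected stock above that level is given by an explicit formula.

When only purchases have fixed costs, we split the objective by price thresholds and round the set-up variables in a way that is best for all thresholds at once.

### 1.1. Three variants

The binary variables $z_t$ and $w_t$ permit a purchase and a sale in period $t$. The variants are those of [3], with the bounds (3).

- **WP1** has fixed costs for purchases. Its feasible set $X_1$ is given by (2)–(4) and
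$$x_t\le(B_t-L_t)z_t,\quad z_t\in\{0,1\}\qquad t\in[1,n]. \tag{5}$$

- **WP2** has fixed costs for purchases and sales. Its feasible set $X_2$ is given by (2)–(5) and
$$y_t\le(B_{t-1}-L_t)w_t,\quad w_t\in\{0,1\}\qquad t\in[1,n]. \tag{6}$$

- **WP3** also allows at most one trade per period. Its feasible set $X_3$ is given by (2)–(6) and
$$z_t+w_t\le1\qquad t\in[1,n]. \tag{7}$$

The inequalities in (5) and (6) follow from (2)–(4) when the binary variable equals one. We call the capacities *nondecreasing* if

$$S=B_0\le B_1\le\dots\le B_n. \tag{8}$$

The first result does not need (8). Let $\beta(u,t)=\min\{B_u,\dots,B_t\}$.

**Theorem 1.** *Assume (1). For arbitrary capacities, $\operatorname{conv}(X_1)$ is described by (2)–(4), $0\le z\le1$ and*

$$s_t\le r_k+\sum_{u=k}^{t}\min\{x_u,(\beta(u,t)-L_k)^+z_u\}\qquad 1\le k\le t\le n, \tag{9}$$
$$s_t\le B_k+\sum_{u=k+1}^{t}\min\{x_u,(\beta(u,t)-B_k)^+z_u\}\qquad 0\le k<t\le n. \tag{10}$$

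For a stock level $\lambda$ with $L_u\le\lambda\le B_u$, define

$$\pi_u(\lambda)=\min\{x_u,(B_u-\lambda)z_u\},\qquad \rho_u(\lambda)=\min\{y_u,(\lambda-L_u)w_u\}.$$

These bound the amount bought above level $\lambda$ and the amount sold below level $\lambda$ in period $u$.

**Theorem 2.** *Assume (1) and (8). Then $\operatorname{conv}(X_2)$ is described by (2)–(4), $0\le z,w\le1$ and*

$$x_{k+1,t}\le B_k-s_k+\pi_{k+1,t}(B_k)+\rho_{k+1,t}(B_k)\qquad 0\le k<t\le n, \tag{11}$$
$$y_{k+1,t}\le \pi_{k+1,t-1}(B_k)+\rho_{k+1,t}(B_k)\qquad 0\le k<t\le n, \tag{12}$$
$$x_{kt}\le \pi_{kt}(L_k)+\rho_{k+1,t}(L_k)\qquad 1\le k\le t\le n, \tag{13}$$
$$y_{k+1,t}\le r_k-L_k+\pi_{k,t-1}(L_k)+\rho_{k+1,t}(L_k)\qquad 1\le k<t\le n. \tag{14}$$

**Theorem 3.** *Assume (1) and (8). Then $\operatorname{conv}(X_3)$ is described by (2)–(4), (7), $z,w\ge0$ and, for $0\le k<t\le n$,*

$$x_{k+1,t}\le B_k-s_k+\pi_{k+1,t}(B_k)+\rho_{k+1,t-1}(B_k), \tag{15}$$
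$$y_{k+1,t}\le \pi_{k+1,t-1}(B_k)+\rho_{k+1,t}(B_k), \tag{16}$$
$$x_{k+1,t}\le \pi_{k+1,t}(L_k)+\rho_{k+1,t-1}(L_k), \tag{17}$$
$$y_{k+1,t}\le s_k-L_k+\pi_{k+1,t-1}(L_k)+\rho_{k+1,t}(L_k). \tag{18}$$

For $L_t=0$ and $B_t=B$ these are the three polytopes of [3, Theorems 1–3]. The exponential families found there are the case $k=0$ of (10), (11)–(12) and (15)–(16).

Each inequality above stands for the linear inequalities obtained by choosing one term in every minimum. Separation amounts to evaluating the minima, which takes $O(n^3)$ operations in Theorem 1. In Theorems 2 and 3, the proofs show that each level is needed only with the first index $k$ at which it occurs. So if the bounds take $H$ distinct values, separation takes $O(nH)$ operations. Replacing each minimum by a variable gives a tight extended formulation with $O(nH)$ variables and constraints.

In the multistage stochastic problem, the periods are the nodes other than the root $0$ of a finite tree. The index $t-1$ in (2) and (6) is then read as the parent of $t$. A *scenario* is a path from the root to a leaf.

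**Theorem 4.** *Suppose that (1) and (8) hold along every scenario. For each of WP1, WP2 and WP3, a point is in the convex hull of the feasible set on the tree if and only if its restriction to every scenario is in the convex hull for that scenario.*

Thus Theorems 1–3, written for each scenario, describe the convex hulls on the tree.

The last result concerns the role of (8). We call a linear description in the variables $(x,y,z,w)$ *unitary* if every coefficient of $x$ and $y$ is $0$, $1$ or $-1$. The other coefficients are unrestricted.

**Theorem 5.** *Let $L_t=0$ and $0<S<B_t$ for $t\in[1,n]$.*

*(i) $\operatorname{conv}(X_2)$ has a unitary description if and only if $B_1\le\dots\le B_n$. The polytope $\operatorname{conv}(X_3)$ has one if $B_1\le\dots\le B_n$, and only if $B_1\le\dots\le B_{n-1}$.*

*(ii) Let $a_1\ge\dots\ge a_{m+1}>0$ be arbitrary, $n=2m+1$ and $S=2$. There are capacities between $3$ and $5$ for which both $\operatorname{conv}(X_2)$ and $\operatorname{conv}(X_3)$ have a facet with coefficients $a_1,\dots,a_{m+1}$ on $x_1,x_3,\dots,x_n$. The capacities $4,3,4,3,\dots,4$ give $a_j=(4/3)^{m+1-j}$.*

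Section 2 contains three auxiliary results. Section 3 proves Theorem 3, deduces Theorems 2 and 4, and then proves Theorem 1. Section 4 proves Theorem 5, and Section 5 gives some consequences.

## 2. Unit flows and random set-ups

A point is in the convex hull of a set if and only if it is the mean of a random element of the set that takes finitely many values. Random rounding is an established way of proving integrality; see Bertsimas et al. [14].

The first proposition routes one unit of probability through a single period, as in one layer of the networks of [3]. The stock is at level $\kappa$ with probability $\mu_\kappa$. A part $\alpha_\kappa$ of this mass buys up to $B$, a part $\gamma_\kappa$ sells down to $L$, and the rest stays where it is. Our choice of $\alpha$ and $\gamma$ is modelled on the shadow of a measure in martingale transport (Beiglböck and Juillet [15]), but no result of that theory is needed.

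**Proposition 1.** *Let $M$ be a finite set of reals between $L$ and $B$, and let $\mu$ be a positive probability vector on $M$. Let $x,y,z,w\ge0$ with $z+w\le1$, and suppose that for all $\lambda\in M$*

$$x\le(B-\lambda)z+\sum_{\kappa}\mu_\kappa(\lambda-\kappa)^+, \tag{19}$$
$$y\le(\lambda-L)w+\sum_{\kappa}\mu_\kappa(\kappa-\lambda)^+. \tag{20}$$

*Then there are $\alpha,\gamma\in\mathbb R^M_+$ with*

$$\alpha+\gamma\le\mu,\quad \alpha_M\le z,\quad \gamma_M\le w,\quad \sum_\kappa(B-\kappa)\alpha_\kappa=x,\quad \sum_\kappa(\kappa-L)\gamma_\kappa=y, \tag{21}$$

*such that every $\lambda\in M$ with $L<\lambda<B$ and $\alpha_\lambda+\gamma_\lambda<\mu_\lambda$ satisfies*

$$\sum_\kappa\alpha_\kappa\min\{B-\kappa,B-\lambda\}=\min\{x,(B-\lambda)z\}, \tag{22}$$
$$\sum_\kappa\gamma_\kappa\min\{\kappa-L,\lambda-L\}=\min\{y,(\lambda-L)w\}. \tag{23}$$

**Proof.** We first show that (21) is feasible. Let $\alpha^0\le\mu$ be the lowest $z$ units of mass of $\mu$. Thus $\alpha^0_M=z$, and for some $\lambda\in M$ we have $\alpha^0_\kappa=\mu_\kappa$ for $\kappa<\lambda$ and $\alpha^0_\kappa=0$ for $\kappa>\lambda$. Then $\sum_\kappa(B-\kappa)\alpha^0_\kappa$ equals the right-hand side of (19), so it is at least $x$. Likewise, the highest $w$ units of mass $\gamma^0$ satisfy $\sum_\kappa(\kappa-L)\gamma^0_\kappa\ge y$. Since $z+w\le1$, we have $\alpha^0+\gamma^0\le\mu$. Scaling down $\alpha^0$ and $\gamma^0$ gives a solution of (21).

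Among the nonnegative solutions of (21), choose one that minimizes

$$\sum_\kappa(B-\kappa)^2\alpha_\kappa+\sum_\kappa(\kappa-L)^2\gamma_\kappa .$$

Let $\lambda$ be as in the statement. The left-hand side of (22) is at most $x$ and at most $(B-\lambda)z$. Suppose that it is less than both.

As it is less than $x$, there is $\kappa<\lambda$ with $\alpha_\kappa>0$. As it is less than $(B-\lambda)z$, either (a) there is $\kappa'>\lambda$ with $\alpha_{\kappa'}>0$, or (b) $\alpha_M<z$. In case (b) put $\kappa'=B$. Write $\lambda=\tau\kappa+(1-\tau)\kappa'$ with $0<\tau<1$.

Increase $\alpha_\lambda$ by $\varepsilon$ and decrease $\alpha_\kappa$ by $\tau\varepsilon$. In case (a), also decrease $\alpha_{\kappa'}$ by $(1-\tau)\varepsilon$. For small $\varepsilon>0$ this preserves (21) and nonnegativity. In both cases the objective changes by

$$\varepsilon\left[(B-\lambda)^2-\tau(B-\kappa)^2-(1-\tau)(B-\kappa')^2\right]<0,$$

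a contradiction. This proves (22). The same argument with the order of the levels reversed proves (23). □

The next two propositions are used only for Theorem 1. A family of sets is *laminar* if any two of its members are nested or disjoint. The following rounding is a greedy construction of the kind known for totally balanced matrices (Hoffman et al. [16]).

**Proposition 2.** *Let $\mathcal T$ be a laminar family of subsets of $[1,n]$, and let $\bar z\in\mathbb R^n$ with $0\le\bar z\le1$. There is a random vector $Z\in\{0,1\}^n$ with mean $\bar z$ such that*

$$\Pr\left(Z_{T\cap[j,n]}\ge1\right)=\min\{1,\bar z_{T\cap[j,n]}\}\qquad T\in\mathcal T,\ j\in[1,n]. \tag{24}$$

**Proof.** We construct the events $\Omega_j=\{Z_j=1\}$ for $j=n,\dots,1$, each as a finite union of subintervals of the unit interval.

The members of $\mathcal T$ that contain $j$ form a chain. For these members $T$, the sets $C_T=\bigcup_{u\in T,\,u>j}\Omega_u$ also form a chain, and so do their complements. We can therefore choose $\Omega_j$ of measure $\bar z_j$ that contains, or is contained in, each of these complements. Then $C_T\cup\Omega_j$ has measure $\min\{1,\Pr(C_T)+\bar z_j\}$, and (24) follows by induction. For $T$ not containing $j$, there is nothing new to check. □

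Put $y_{n+1}=s_n$, so that the final stock counts as a last sale. For prices $p\in\mathbb R^{n+1}$ and $c\in\mathbb R^n$ and a threshold $\theta$, let

$$Q_\theta=\{t\in[1,n+1]:p_t>\theta\},\qquad R_\theta=\{t\in[1,n]:c_t>\theta\}.$$

The next statement is the classical greedy property of flows with several sources and sinks (see Megiddo [17]).

**Proposition 3.** *Fix $z\in\{0,1\}^n$ and let $F(z)=\{(x,y):(x,y,z)\in X_1\}$. A maximizer of $py-cx$ over $F(z)$ also maximizes $y_{Q_\theta}-x_{R_\theta}$ over $F(z)$ for every $\theta$.*

**Proof.** The points of $F(z)$ are the feasible flows in a network with bounds on the arcs. The network consists of a path carrying $r_1,s_1,\dots,r_n,s_n$, and a market node joined to the path by the arcs carrying $x$ and $y$.

Suppose that another flow is better for the threshold $\theta$. Decompose the difference of the two flows into conformal cycles. One of these cycles is a feasible direction that increases $y_{Q_\theta}-x_{R_\theta}$. It takes flow from the market along an arc with some price $a$, and returns it along an arc with some price $b$; either arc may be used backwards. Per unit of flow, it changes $y_{Q_\theta}-x_{R_\theta}$ by $\mathbf 1[b>\theta]-\mathbf 1[a>\theta]$. Hence $b>a$, and the cycle increases $py-cx$, a contradiction. □

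## 3. Proof of convex hull results

We begin with $X_3$, assuming (1) and (8). For $k\in[0,n]$, $\lambda\in\{L_k,B_k\}$ and $t\ge k$, put

$$D_t=(\lambda-s_k)^++\sum_{u=k+1}^t\big(\pi_u(\lambda)+\rho_u(\lambda)-x_u\big),$$
$$G_t=(s_k-\lambda)^++\sum_{u=k+1}^t\big(\pi_u(\lambda)+\rho_u(\lambda)-y_u\big).$$

Note that $L_u\le\lambda\le B_u$ for $u\ge k$, and that $G_t-D_t=s_t-\lambda$. Under (2)–(4) we have $L_k\le s_k\le B_k$. So (15)–(18) say precisely that, for every pair $(k,\lambda)$,

$$x_t-\pi_t(\lambda)\le D_{t-1},\qquad y_t-\rho_t(\lambda)\le G_{t-1}\qquad t\in[k+1,n]. \tag{25}$$

We call these the *purchase* and *sale* inequalities. Together with nonnegativity of the variables, they imply $D_t,G_t\ge0$ for all $t\ge k$.

### Validity

Take a point of $X_3$ and a period $u>k$. The amounts bought above $\lambda$ and sold below $\lambda$ satisfy

$$(s_u-\lambda)^+-(r_u-\lambda)^+\le\pi_u(\lambda),\qquad(\lambda-r_u)^+-(\lambda-s_{u-1})^+\le\rho_u(\lambda).$$

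Equivalently,

$$x_u-\pi_u(\lambda)\le(\lambda-r_u)^+-(\lambda-s_u)^+,\qquad y_u-\rho_u(\lambda)\le(s_{u-1}-\lambda)^+-(r_u-\lambda)^+.$$

Summing over $u$ gives $(\lambda-s_t)^+\le D_t$ and $(s_t-\lambda)^+\le G_t$ for all $t\ge k$. Hence $y_t-\rho_t(\lambda)\le(s_{t-1}-\lambda)^+\le G_{t-1}$.

If $x_t>0$, then $r_t=s_{t-1}$ by (7), and so $x_t-\pi_t(\lambda)\le(\lambda-s_{t-1})^+\le D_{t-1}$. If $x_t=0$, the purchase inequality holds because $D_{t-1}\ge(\lambda-s_{t-1})^+\ge0$. Thus (25) is valid.

### Construction of a random plan

Let $\Lambda_t=\{L_k,B_k:k\in[0,t]\}$. For $\lambda\in\Lambda_n$, let $k(\lambda)$ be the first $k$ with $\lambda\in\{L_k,B_k\}$. We write $D_t(\lambda)$ and $G_t(\lambda)$ for the quantities belonging to the pair $(k(\lambda),\lambda)$.

**Proposition 4.** *Assume (1) and (8). Let $(x,y,z,w)\ge0$ satisfy (2), (3), (7), and (25) for the pairs $(k(\lambda),\lambda)$, $\lambda\in\Lambda_n$. For every $t\in[0,n]$ there is a random plan for periods $1,\dots,t$ that is feasible for WP3 and has mean $(x_u,y_u,z_u,w_u)_{u\le t}$. Its closing stock $\sigma_t$ lies in $\Lambda_t$, and*

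$$\mathbb E(\sigma_t-\lambda)^+=G_t(\lambda)\quad\text{whenever }\Pr(\sigma_t=\lambda)>0. \tag{26}$$

**Proof.** We use induction on $t$. For $t=0$ we have $\sigma_0=S$ and $G_0(S)=0$.

Let $t\ge1$, and let $\mu$ be the distribution of $\sigma_{t-1}$, with support $M$. By (1) and (8), $M$ lies between $L_t$ and $B_t$. Since $\mathbb E\sigma_{t-1}=s_{t-1}$, the induction hypothesis gives, for $\lambda\in M$,

$$\mathbb E(\sigma_{t-1}-\lambda)^+=G_{t-1}(\lambda),\qquad \mathbb E(\lambda-\sigma_{t-1})^+=D_{t-1}(\lambda).$$

So (25) implies (19) and (20) for the data of period $t$. Take $\alpha$ and $\gamma$ from Proposition 1.

Given $\sigma_{t-1}=\kappa$, buy up to $B_t$ with probability $\alpha_\kappa/\mu_\kappa$, sell down to $L_t$ with probability $\gamma_\kappa/\mu_\kappa$, and otherwise stay idle. In the first two cases, set the corresponding binary variable to one. The idle event has probability

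$$1-\alpha_M-\gamma_M\ge(z_t-\alpha_M)+(w_t-\gamma_M).$$

On disjoint parts of it, of probabilities $z_t-\alpha_M$ and $w_t-\gamma_M$, set the purchase and the sale variable respectively to one, without trading. In all other cases the binary variables are zero. The extended plan is feasible, it has the required mean by (21), and $\sigma_t\in\Lambda_t$.

It remains to prove (26). Let $\Pr(\sigma_t=\lambda)>0$.

*Case 1: $L_t<\lambda<B_t$.* This level can only be reached by staying idle, so $\lambda\in M$ and $\alpha_\lambda+\gamma_\lambda<\mu_\lambda$. A purchase from level $\kappa$ changes the stock above $\lambda$ by $\min\{B_t-\kappa,B_t-\lambda\}$. A sale from level $\kappa$ changes it by $\min\{\kappa-L_t,\lambda-L_t\}-(\kappa-L_t)$. By (21)–(23),

$$\mathbb E(\sigma_t-\lambda)^+=G_{t-1}(\lambda)+\pi_t(\lambda)+\rho_t(\lambda)-y_t=G_t(\lambda).$$

*Case 2: $\lambda=B_t$.* With $k=k(\lambda)$ we have $\lambda\le B_k\le\dots\le B_t=\lambda$. So $(s_k-\lambda)^+=0$ and $\pi_u(\lambda)=0$ for $u\in[k+1,t]$. As $\rho_u(\lambda)\le y_u$, this gives $G_t(\lambda)\le0$. Since also $G_t(\lambda)\ge0$, both sides of (26) are zero.

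*Case 3: $\lambda=L_t$.* Symmetrically, $D_t(\lambda)=0$. Hence $G_t(\lambda)=s_t-\lambda=\mathbb E(\sigma_t-\lambda)^+$. □

Validity and the case $t=n$ of Proposition 4 prove Theorem 3. □

### Proofs of Theorems 2 and 4

Split period $t$ into two steps. Step $2t-1$ has bounds $L_t$ and $B_{t-1}$, and step $2t$ has bounds $L_t$ and $B_t$. These bounds satisfy (1) and (8). Let $X'$ be the feasible set of WP3 for the $2n$ steps.

The set $X_2$ consists of the points of $X'$ whose purchase variables, continuous and binary, vanish at odd steps and whose sale variables vanish at even steps. The stocks after steps $2t-1$ and $2t$ are $r_t$ and $s_t$. As all these variables are nonnegative, $\operatorname{conv}(X_2)$ is the corresponding face of $\operatorname{conv}(X')$.

A level occurs for the first time either as $B_k$ at step $2k$, or as $L_k$ at step $2k-1$. By Proposition 4, it suffices to write (25) for such pairs. The purchase inequalities at even steps are (11) and (13). The sale inequalities at odd steps are (12) and (14).

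The purchase inequality at an odd step $\tau$ reads $D_{\tau-1}\ge0$. This is trivial if $\tau-1$ is the starting step of the pair, and otherwise it is the purchase inequality at step $\tau-1$. The sale inequalities at even steps are redundant for the same reason. This proves Theorem 2. □

In Theorem 4, necessity is clear. For sufficiency in WP3, apply the construction of Proposition 4 to the nodes in an order in which parents precede their children. The decision at a node is drawn from the stock at its parent, using fresh randomness. The induction step uses only the distribution of that stock and the inequalities on the path from the root. It therefore applies at every node, and gives a feasible random plan on the tree with the required mean.

For WP2, first split every node as above. For WP1, note that its convex hull is the face $w=1$ of the convex hull for WP2, both on the tree and on each scenario. This proves Theorem 4. □

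### Proof of Theorem 1

We now drop (8).

*Validity.* Take a point of $X_1$ and a set $T\subseteq[k,t]$. For (9) we must show that

$$s_t\le r_k+x_{[k,t]\setminus T}+\sum_{u\in T}(\beta(u,t)-L_k)^+z_u .$$

If $z_T=0$, this follows from $s_t\le r_k+x_{kt}$. Otherwise let $u$ be the last period in $T$ with $z_u=1$, and choose $v\in[u,t]$ with $B_v=\beta(u,t)$. Then

$$s_t\le s_v+x_{v+1,t}\le\beta(u,t)+x_{[k,t]\setminus T},$$

and $\beta(u,t)\le r_k+(\beta(u,t)-L_k)^+$ because $r_k\ge L_k$. The proof of (10) is the same, with $T\subseteq[k+1,t]$, using $s_t\le B_k+x_{k+1,t}$ and $\beta(u,t)\le B_k+(\beta(u,t)-B_k)^+$.

*Choice of the set-ups.* Let $(\bar x,\bar y,\bar z)$ satisfy the system of Theorem 1, with stocks $\bar r$ and $\bar s$. Let $py-cx-fz$ be any linear objective, where $y_{n+1}=s_n$ as in Section 2. It suffices to find a point of $X_1$ whose value is at least that of $(\bar x,\bar y,\bar z)$.

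Since $y_{1,n+1}-x_{1n}=S$, we may add a common constant to all prices and assume $p,c\ge0$. Then

$$py-cx=\int_0^\infty\left(y_{Q_\theta}-x_{R_\theta}\right)d\theta .$$

For a threshold $\theta$, write $Q_\theta=\{q_1<\dots<q_m\}$ and $q_0=1$. For $i\in[1,m]$ define the *block* $J_i=[q_{i-1},q_i-1]$ and the set $T_i=J_i\setminus R_\theta$. The first block may be empty.

As $\theta$ increases, $Q_\theta$ and $R_\theta$ shrink, and each block is a union of blocks for any smaller threshold. So the sets $T_i$, taken over all thresholds, form a laminar family. Let $Z$ be the random vector that Proposition 2 gives for this family and $\bar z$. We will prove that, for every $\theta$,

$$\mathbb E\max_{F(Z)}\left(y_{Q_\theta}-x_{R_\theta}\right)\ge\bar y_{Q_\theta}-\bar x_{R_\theta}. \tag{27}$$

By Proposition 3, integrating (27) gives $\mathbb E\max_{F(Z)}(py-cx)\ge p\bar y-c\bar x$. Since $\mathbb E(fZ)=f\bar z$, some value of $Z$ then provides the required point.

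*A plan for one threshold.* Fix $\theta$ and drop it from the notation. Define a random plan by

$$r_t=\begin{cases}L_t&\text{if }t\in Q,\\ \min\{s_{t-1},B_t\}&\text{otherwise,}\end{cases}\qquad s_t=\begin{cases}B_t&\text{if }t\notin R\text{ and }Z_t=1,\\ r_t&\text{otherwise.}\end{cases}$$

By (1), this plan is in $F(Z)$; in particular $F(Z)$ is nonempty. With the conventions $L_{n+1}=\bar r_{n+1}=0$, the plan has $x_R=0$ and $y_Q=\sum_{i=1}^m(s_{q_i-1}-L_{q_i})$.

Consider a block $J_i=[k,t]$. Put $\lambda_0=\beta(0,t)$ if $i=1$, and $\lambda_0=\min\{L_k,\beta(k,t)\}$ if $i\ge2$. This is the value of $s_t$ when $Z_{T_i}=0$. Since $\beta(u,t)$ is nondecreasing in $u$, in general

$$s_t=\max\big(\{\lambda_0\}\cup\{\beta(u,t):u\in T_i,\ Z_u=1\}\big).$$

The set $\{u\in T_i:\beta(u,t)>\lambda\}$ is empty or of the form $T_i\cap[j,n]$. Let $\phi(\lambda)$ be the sum of $\bar z_u$ over this set. By (24), $\Pr(s_t>\lambda)=\min\{1,\phi(\lambda)\}$ for $\lambda\ge\lambda_0$.

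The function $\phi$ is a nonincreasing, right-continuous step function that is eventually zero. Let $\lambda^*$ be the least $\lambda\ge\lambda_0$ with $\phi(\lambda)\le1$. Then

$$\mathbb Es_t=\lambda_0+\int_{\lambda_0}^\infty\min\{1,\phi(\lambda)\}\,d\lambda=\lambda^*+\sum_{u\in T_i}(\beta(u,t)-\lambda^*)^+\bar z_u .$$

The number $\lambda^*$ equals $\lambda_0$ or a breakpoint of $\phi$. So one of the following holds.

- We have $\lambda^*=B_j$, where $j\in[k,t]$, or $i=1$ and $j=0$. Then (10) for the indices $j$ and $t$ gives $\bar s_t\le\mathbb Es_t+\bar x_{J_i\cap R}$. If $j=t$, use $\bar s_t\le B_t$ instead.
- We have $i\ge2$ and $\lambda^*=L_k$. Then (9) gives $\bar s_t\le\mathbb Es_t+\bar x_{J_i\cap R}+\bar r_k-L_k$.

Put $\varepsilon_0=0$ and $\varepsilon_i=\bar r_{q_i}-L_{q_i}\ge0$ for $i\in[1,m]$. In both cases,

$$\bar y_{q_i}=\bar s_{q_i-1}-L_{q_i}-\varepsilon_i\le\mathbb E(s_{q_i-1}-L_{q_i})+\bar x_{J_i\cap R}+\varepsilon_{i-1}-\varepsilon_i .$$

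Summing over $i$ gives $\bar y_Q\le\mathbb Ey_Q+\bar x_R$, which is also true if $Q$ is empty. This proves (27), and with it Theorem 1. □

## 4. Facets when the capacity decreases

Both parts of Theorem 5 come from one family of facets. Let $0<S<A\le A'$ and $b_1,\dots,b_m>A$, with $b_j\le A+S$ for $j\ge2$.

Let $Y$ be the following set of plans. Starting from stock $S$, purchases $x_1,\dots,x_{m+1}\ge0$ alternate with sales $y_1,\dots,y_m\ge0$, beginning with a purchase. A trade is zero unless its binary variable $z_j$ or $w_j$ equals one. The stock is always nonnegative. It is at most $b_j$ after purchase $j\le m$, at most $A$ after each sale, and at most $A'$ after the last purchase.

Put $A_j=A$ for $j\le m$ and $A_{m+1}=A'$, and define

$$a_{m+1}=1,\qquad a_j=\frac{S(b_j-S)}{A(b_j-A)}\,a_{j+1}\qquad j\in[1,m].$$

**Proposition 5.** *The polytope $\operatorname{conv}(Y)$ is full-dimensional, and the following inequality defines a facet:*

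$$\sum_{j=1}^{m+1}a_j\big(x_j-(A_j-S)z_j\big)\le\frac SA\sum_{j=1}^m a_{j+1}\big(y_j+(A-S)w_j\big). \tag{28}$$

**Proof.** Write $\xi_j=x_j-(A_j-S)z_j$. Let $e'_j$ and $e_j$ be the values of $(S-\text{stock})^+$ after purchase $j$ and after sale $j$, and put $e_0=0$. Note that $e'_1=0$. Let $g_j$ be the value of $(\text{stock}-A)^+$ after purchase $j$. Splitting each purchase at the levels $S$ and $A_j$ gives

$$\xi_j\le e_{j-1}-e'_j+g_j\quad(j\le m),\qquad \xi_{m+1}\le e_m. \tag{29}$$

Similarly $y_j=g_j+h_j+(e_j-e'_j)$, where $h_j$ is the amount sold between the levels $S$ and $A$. The two ratios $g_j/(b_j-A)$ and $(e_j-e'_j)/S$ lie between $0$ and $w_j$. If both are positive, then $h_j=A-S$. So their sum is at most $w_j+h_j/(A-S)$, which rearranges to

$$\frac{b_j-S}{b_j-A}\,g_j+\frac AS\,(e_j-e'_j)\le y_j+(A-S)w_j. \tag{30}$$

For $j\le m$, multiply (29) by $a_j$ and (30) by $a_{j+1}S/A$, and add. The terms in $g_j$ cancel, leaving

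$$a_j\xi_j\le a_je_{j-1}-a_{j+1}e_j-(a_j-a_{j+1})e'_j+\frac SA\,a_{j+1}\big(y_j+(A-S)w_j\big).$$

The term in $e'_j$ can be dropped. It vanishes for $j=1$, and for $j\ge2$ we have $a_j\ge a_{j+1}$ because

$$S(b_j-S)-A(b_j-A)=(A-S)(A+S-b_j)\ge0.$$

Summing over $j$ and adding $\xi_{m+1}\le e_m$ gives (28).

Direct substitution shows that the following feasible plans satisfy (28) with equality. In each of them, only the listed trades and their binary variables are nonzero.

- (a) No trade.
- (b) For $j\le m+1$: purchase $j$ raises the stock to $A_j$.
- (c) For $j\le m$: purchase $j$ raises the stock to $b_j$, and sale $j$ lowers it to $A$.
- (d) For $j\le m$: sale $j$ lowers the stock to $0$, and purchase $j+1$ raises it to $A_{j+1}$.
- (e) For $j\le m$: purchase $j$ raises the stock to $b_j$, sale $j$ lowers it to $0$, and purchase $j+1$ raises it to $A_{j+1}$.

Suppose that all these plans satisfy an equation $\sum_j(\alpha_j\xi_j+\zeta_jz_j)+\sum_j(\gamma_jy_j+\omega_jw_j)=\delta$. Plans (a) and (b) give $\delta=0$ and $\zeta_j=0$. Plans (c), (d) and (e) give

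$$(b_j-A)(\alpha_j+\gamma_j)+\omega_j=0,$$
$$S\gamma_j+\omega_j+S\alpha_{j+1}=0,$$
$$(b_j-A)\alpha_j+b_j\gamma_j+\omega_j+S\alpha_{j+1}=0 .$$

The third equation minus the first gives $\gamma_j=-S\alpha_{j+1}/A$. The second then determines $\omega_j$, and the first determines $\alpha_j$. So all coefficients are determined by $\alpha_{m+1}$, and the affine hull of the tight plans is a hyperplane. The plan with $z_1=1$ and all other variables zero is not on this hyperplane. Both claims follow. □

### Proof of Theorem 5

If $B_1\le\dots\le B_n$, then (8) holds. After substituting (2) and expanding the minima, the descriptions in Theorems 2 and 3 are unitary.

For the remaining claims we obtain $Y$ from $X_2$ or $X_3$ by fixing some trades and their binary variables at zero. Then $\operatorname{conv}(Y)$ is a face. By Proposition 5, every linear description of the larger polytope contains an inequality whose restriction to the remaining variables is a positive multiple of (28).

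(i) Suppose that $B_{t-1}>B_t$ for some $t\ge2$. In $X_2$, keep only the purchase in period $t-1$ and the sale and purchase in period $t$. This gives $Y$ with $m=1$, $b_1=B_{t-1}$ and $A=A'=\beta(t,n)$.

In $X_3$, if $t\le n-1$, keep only the purchase in period $t-1$, the sale in period $t$ and the purchase in period $t+1$. This gives $Y$ with $m=1$, $b_1=B_{t-1}$, $A=\beta(t,n)$ and $A'=\beta(t+1,n)$.

In (28), the last purchase and the sale have coefficients of absolute value $1$ and $S/A$, where $0<S/A<1$. So no description is unitary.

(ii) After scaling, we may assume $a_{m+1}=1$. Put $B_n=4$ and, for $j\in[1,m]$,

$$B_{2j}=3,\qquad B_{2j-1}=b_j=3+\frac{2}{3a_j/a_{j+1}-2}.$$

Then $3<b_j\le5$ and $2(b_j-2)/(3(b_j-3))=a_j/a_{j+1}$. Keep the purchases in odd periods and the sales in even periods. In both $X_2$ and $X_3$ this gives $Y$ with $S=2$, $A=3$ and $A'=4$, and (28) has the prescribed coefficients.

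Both convex hulls are full-dimensional. Indeed, they contain the origin, each binary variable set to one alone, and each binary variable set to one with a small trade. So their facets form a description, and one facet restricts to a positive multiple of (28). Finally, $a_j/a_{j+1}=4/3$ gives $b_j=4$. □

## 5. Final remarks

Some models with constant physical bounds reduce to ours. Consider a store with capacity $B$ and $0\le S\le B$, retention factors $0<\delta_t\le1$ and efficiencies $\eta_t,\eta'_t>0$, so that

$$r_t=\delta_ts_{t-1}-y_t/\eta'_t\ge0,\qquad s_t=r_t+\eta_tx_t\le B.$$

Divide the equations of period $t$ by $\delta_1\cdots\delta_t$ and rescale the variables. The result is (2)–(4) with $L_t=0$ and nondecreasing capacities $B/(\delta_1\cdots\delta_t)$. So Theorems 1–4 cover all three variants with such losses.

Similarly, suppose that an inflow $d_t\ge0$ arrives at the start of period $t$, as in a reservoir. Subtracting $d_{1t}$ from the stocks gives the bounds $-d_{1t}$ and $B_t-d_{1t}$. These satisfy (1), so Theorem 1 applies.

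The bound given by scenario decomposition (Carøe and Schultz [18]) is the optimum over the intersection of the convex hulls of the scenarios. Under the assumptions of Theorem 4 it therefore has no duality gap.

Assumption (8) cannot be dropped from Theorem 4, even for WP1. Let $S=1$, with zero lower bounds at all nodes other than the root. Let node $1$ have children $2$ and $3$, with $B_1=B_3=2$ and $B_2=1$. Consider the point

$$x_1=y_1=\tfrac12,\quad z_1=1,\qquad x_2=y_2=z_2=0,\qquad x_3=1,\quad y_3=0,\quad z_3=\tfrac12 .$$

It is feasible on the scenario ending at node $2$. On the other scenario it is the average of two plans: one sells a unit at node $1$ and buys two at node $3$, and the other buys a unit at node $1$. In a convex combination on the tree, however, $y_2=0$ forces $s_1\le1$ in every plan, and hence $s_1=1$ in every plan. Then $y_3=0$ forces $x_3\le z_3$, which the point violates.

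We have not described $\operatorname{conv}(X_2)$ or $\operatorname{conv}(X_3)$ for arbitrary capacities. By Theorem 5, such a description needs inequalities that weight the flows of different periods differently. It would be interesting to know whether inequalities of the type (28) lead to a complete description when the capacity takes only two values.

## References

[1] A.S. Cahn, The warehouse problem, Bull. Amer. Math. Soc. 54 (1948) 1073.

[2] S.E. Dreyfus, An analytic solution of the warehouse problem, Manage. Sci. 4 (1957) 99–104.

[3] L.A. Wolsey, H. Yaman, Convex hull results for the warehouse problem, Discrete Optim. 30 (2018) 108–120.

[4] L.A. Wolsey, H. Yaman, Convex hull results for generalizations of the constant capacity single node flow set, Math. Program. 187 (2021) 351–382.

[5] I. Bansal, O. Günlük, Warehouse problem with bounds, fixed costs and complementarity constraints, arXiv:2302.12136, 2023.

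[6] I. Bansal, O. Günlük, Warehouse problem with multiple vendors and generalized complementarity constraints, arXiv:2401.10738, 2024.

[7] I. Barany, T.J. Van Roy, L.A. Wolsey, Uncapacitated lot-sizing: the convex hull of solutions, Math. Program. Stud. 22 (1984) 32–43.

[8] M. Loparic, Y. Pochet, L.A. Wolsey, The uncapacitated lot-sizing problem with sales and safety stocks, Math. Program. 89 (2001) 487–504.

[9] A. Atamtürk, S. Küçükyavuz, Lot sizing with inventory bounds and fixed costs: polyhedral study and computation, Oper. Res. 53 (2005) 711–730.

[10] L.A. Wolsey, A tight formulation for uncapacitated lot-sizing with stock upper bounds, Math. Program. 161 (2017) 603–609.

[11] A. Atamtürk, S. Küçükyavuz, B. Tezel, Path cover and path pack inequalities for the capacitated fixed-charge network flow problem, SIAM J. Optim. 27 (2017) 1943–1976.

[12] J.M. Morales, The polyhedral structure of energy storage operations: convex hull and valid inequalities, arXiv:2506.21470.

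[13] T.J. Van Roy, L.A. Wolsey, Valid inequalities for mixed 0-1 programs, Discrete Appl. Math. 14 (1986) 199–213.

[14] D. Bertsimas, C. Teo, R. Vohra, On dependent randomized rounding algorithms, Oper. Res. Lett. 24 (1999) 105–114.

[15] M. Beiglböck, N. Juillet, On a problem of optimal transport under marginal martingale constraints, Ann. Probab. 44 (2016) 42–106.

[16] A.J. Hoffman, A.W.J. Kolen, M. Sakarovitch, Totally-balanced and greedy matrices, SIAM J. Algebraic Discrete Methods 6 (1985) 721–730.

[17] N. Megiddo, Optimal flows in networks with multiple sources and sinks, Math. Program. 7 (1974) 97–107.

[18] C.C. Carøe, R. Schultz, Dual decomposition in stochastic integer programming, Oper. Res. Lett. 24 (1999) 37–45.
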